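\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\opt}{opt}

\begin{document}

\title{Nonnegative Matrix Underapproximation \\ is $\ER$-Complete Already in Rank One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonnegative Matrix Underapproximation (NMU) asks for a product of two low-rank nonnegative matrices that is closest, in the Frobenius norm, to a given nonnegative matrix and exceeds none of its entries. Gillis and Glineur proved that it is NP-hard for every fixed rank, by identifying the rank-one problem on binary matrices with the maximum edge biclique problem.

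We determine the complexity of the exact problem: for every fixed rank, comparing the optimal squared error with a rational number is complete for the existential theory of the reals. In rank one this holds for symmetric matrices with entries in $\{2,3,5\}$. We also show that optimal rank-one solutions of rational instances can require any prescribed real algebraic number, and can have entries whose minimal polynomials are of exponential size.

The same construction gives a sharp limit for Lagrangian relaxation in rank one. If a local optimum covers at least half of every entry of a positive matrix, it is global and there is no duality gap. For any smaller fraction, deciding whether the gap vanishes is $\ER$-hard, even when all optimal solutions cover that fraction.
\end{abstract}

\section{Introduction}

Nonnegative Matrix Factorization (NMF) approximates a nonnegative data matrix $M$ by a product $VW$, where $V\ge0$ has $r$ columns and $W\ge0$ has $r$ rows. To extract the $r$ rank-one terms one at a time, and to make them sparser, Gillis and Glineur \cite{GG} required the residual to stay nonnegative. This gives \emph{Nonnegative Matrix Underapproximation}:
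\begin{equation}
\opt_r(M)=\min_{V,W\ge0}\|M-VW\|_F^2\quad\text{such that}\quad VW\le M. \tag{NMU}
\end{equation}
The case $r=1$ is the problem solved at each step of their recursive method.

Rank-one NMF is solved by a singular value decomposition, whereas (NMU) is NP-hard for every fixed $r\ge1$ \cite[Theorem 3]{GG}. The proof rests on a structural fact: if $M$ is binary, its optimal rank-one underapproximations are binary and correspond to maximum edge bicliques \cite[Lemma 1]{GG}. On such inputs the rank-one problem is therefore NP-complete. One might expect it to be essentially combinatorial on other inputs as well, since the constraints $v_iw_j\le M_{ij}$ become linear after taking logarithms.

We show that it is not. Recall that $\ER$ is the class of problems that reduce in polynomial time to the solvability of a system of integer polynomial equations and inequalities over the reals. One has $\mathrm{NP}\subseteq\ER\subseteq\mathrm{PSPACE}$, and the first inclusion is believed to be strict \cite{SCM}. The \emph{decision version} of (NMU) asks, for rational $M$ and $\beta$, whether $\opt_r(M)\le\beta$. It clearly belongs to $\ER$. We prove that it is $\ER$-complete for every fixed $r$, and for $r=1$ even on symmetric matrices with entries in $\{2,3,5\}$. Hence the NP-hardness theorem of \cite{GG} can be strengthened up to the obvious upper bound, and the problem is not in NP unless $\mathrm{NP}=\ER$. All our results concern exact optimal values and solutions; we make no claim about approximation ratios.

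Section~\ref{sec:real} builds matrices whose optimal underapproximations are described by a linear space, a sphere and a family of hyperbolas. Section~\ref{sec:comp} uses them to prove $\ER$-completeness. Section~\ref{sec:alg} shows, without any complexity assumption, that optimal rank-one solutions can have exponentially long descriptions and can involve any real algebraic number. Finally, Section~\ref{sec:lag} turns to the Lagrangian bound of \cite{GG} in rank one. For positive matrices, it is tight whenever a local optimum is at least $M/2$, and the constant $1/2$ cannot be lowered.

\section{Underapproximations and hyperbolas}\label{sec:real}

We write $e$ for the all-ones vector, $J=ee^T$, and $\|\cdot\|$ for the Euclidean norm of a vector or the spectral norm of a matrix. A nonnegative matrix of rank at most one is always written $X=vw^T$ with $v,w\ge0$ and $\|v\|^2=\|w\|^2=s$.

\subsection{A spectral bound}

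Up to a factor of two, the Lagrangian of \cite[Section 3]{GG} is
\[
L(X,\Lambda)=\|M-X\|_F^2+2\langle\Lambda,X-M\rangle=\|M-\Lambda-X\|_F^2-\|\Lambda\|_F^2,\qquad\Lambda\ge0 .
\]
Its minimum $f(\Lambda)$ over all $X=vw^T\ge0$ is a lower bound on $\opt_1(M)$. The difference $\opt_1(M)-\sup_{\Lambda\ge0}f(\Lambda)$ is the \emph{duality gap}.

\begin{lemma}\label{lem:spec}
Let $\Lambda\ge0$ and $\sigma>0$, and suppose that $N=M-\Lambda$ is symmetric with all its eigenvalues in $(-\sigma,\sigma]$. Put $\beta=\|N\|_F^2-\|\Lambda\|_F^2-\sigma^2$. Then $L(X,\Lambda)\ge\beta$, with equality exactly when $X=ww^T$, $Nw=\sigma w$ and $\|w\|^2=\sigma$. Moreover,
\begin{equation}\label{eq:id}
\|M-X\|_F^2-\beta=2\langle\Lambda,M-X\rangle+2(\sigma s-v^TNw)+(s-\sigma)^2,
\end{equation}
and the three terms on the right are nonnegative when $X\le M$.
\end{lemma}
\begin{proof}
Expanding $\|N-vw^T\|_F^2$ gives $L(X,\Lambda)-\beta=2(\sigma s-v^TNw)+(s-\sigma)^2$, which is \eqref{eq:id}. Since $\|N\|\le\sigma$, we have $v^TNw\le\sigma s$. Both terms vanish exactly when $s=\sigma$ and $Nw=\sigma v$. In that case $\|Nw\|=\sigma\|w\|$. As $-\sigma$ is not an eigenvalue, $Nw=\sigma w$ and $v=w$.
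\end{proof}

From now on $n=2k\ge4$. We group the indices into pairs $\{i,i'\}$, where $i'=i\pm k$, and let $P$ be the permutation matrix of $i\mapsto i'$.

\begin{example}
For $M=2J-P$ and $\Lambda=(n-1)P$, the matrix $N=2J-nP$ has eigenvalues $\pm n$. The eigenspace of $n$ contains $e$ and all vectors $(z,-z)$, so it has dimension $k+1$. Complementary slackness asks for $w_iw_{i'}=1$ for all $i$. Our instances are small perturbations of this one, in which the eigenspace is tilted so as to meet these $k$ hyperbolas in a complicated way.
\end{example}

\subsection{Prescribing the optimal solutions}

Let $\Pi=I_k-J_k/k$ and define
\[
E_0=[\,\Pi\ \ \Pi\,],\qquad G_0=E_0^TE_0=I+P-\tfrac2nJ .
\]
The eigenvalues of $G_0$ are $0$ and $2$. Fix a constant $\eta\le1/100$ such that $1/\eta$ is a positive integer. Call a rational triple $(G,p,\sigma)$ \emph{admissible} if $G$ is symmetric positive semidefinite and
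\[
\|G-G_0\|\le\frac\eta n,\qquad p_i=p_{i'}\in[1-\eta,1+\eta],\qquad 0\le\sigma-\sum_{i=1}^np_i\le\eta^2 .
\]
With such a triple we associate the system
\begin{equation}
w\ge0,\qquad Gw=0,\qquad w_iw_{i'}=p_i\ \ \forall i,\qquad\|w\|^2=\sigma, \tag{S}
\end{equation}
and the symmetric matrices
\[
N=\sigma\Big(I-\big(1-\tfrac\eta n\big)G\Big),\qquad
M_{ij}=\begin{cases}p_i&\text{if }j=i',\\N_{ij}&\text{otherwise,}\end{cases}\qquad\Lambda=M-N .
\]

\begin{lemma}\label{lem:real}
For an admissible triple, $|M_{ij}-2|\le9\eta$ whenever $j\ne i'$, $\Lambda_{ii'}\ge1$, and Lemma~\ref{lem:spec} applies. We have $\opt_1(M)\ge\beta$, with equality if and only if \textup{(S)} is solvable. In that case the optimal underapproximations are exactly the matrices $ww^T$ with $w$ a solution of \textup{(S)}.
\end{lemma}
\begin{proof}
Since $(1-\eta/n)\|G\|\le(1-\eta/n)(2+\eta/n)<2$, the eigenvalues of $N$ lie in $(-\sigma,\sigma]$, and $Nw=\sigma w$ is equivalent to $Gw=0$. Next, $|\sigma/n-1|\le2\eta$ and $\|G\|\le3$, so
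\[
\big\|N-\big(\tfrac{2\sigma}nJ-\sigma P\big)\big\|=\sigma\big\|G_0-G+\tfrac\eta nG\big\|\le\tfrac{4\eta\sigma}n\le5\eta .
\]
Hence $|N_{ij}-2+\sigma P_{ij}|\le9\eta$ for all $i,j$. As $\sigma\ge3.96$, this gives the bounds on $M$ and $\Lambda$.

By Lemma~\ref{lem:spec}, every feasible $X$ has squared error at least $\beta$, with equality exactly when $X=ww^T$ for a solution $w$ of (S). It remains to check that every solution gives a feasible matrix. It satisfies
\[
\sum_{i=1}^k(w_i-w_{i'})^2=\sigma-\sum_{i=1}^np_i\le\eta^2 ,
\]
and $\sqrt{p_i}$ lies between $w_i$ and $w_{i'}$. Therefore $|w_i-1|\le2\eta$, and $w_iw_j\le1+5\eta<M_{ij}$ for $j\ne i'$.
\end{proof}

The next lemma replaces each entry of $M$ by a block of small integers.

\begin{lemma}\label{lem:three}
Let $(G,e,\sigma)$ be admissible, and let $q$ be a positive even integer such that $qM$ is integral. In time polynomial in $q$ and the input size, one can compute a symmetric matrix $M'\in\{2,3,5\}^{nq\times nq}$ and a rational $\beta'$ such that $\opt_1(M')\le\beta'$ if and only if \textup{(S)} is solvable.
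\end{lemma}
\begin{proof}
The matrix $M'$ consists of $q\times q$ blocks. Block $(i,i')$ is $2J_q$. For $j\ne i'$, entry $(a,b)$ of block $(i,j)$ is $5$ if $(a+b)\bmod q<q(M_{ij}-\frac32)$, and $3$ otherwise. Every row and column of block $(i,j)$ then has mean $2M_{ij}$. Thus $M'=2M\otimes J_q+Z$, where $Z$ is symmetric, vanishes on vectors that are constant on each block, and has entries of absolute value at most $1.2$.

Put $\Lambda'=2\Lambda\otimes J_q$, $N'=M'-\Lambda'$ and $\sigma'=2q\sigma$. On block-constant vectors, $N'$ acts as $2qN$. On their orthogonal complement it acts as $Z$, and $\|Z\|\le1.2nq<\sigma'$. So Lemma~\ref{lem:spec} applies and gives a bound $\beta'$. A feasible matrix attains it exactly when it equals $2ww^T\otimes J_q$ for a solution $w$ of (S). All these matrices are feasible, because $2w_iw_{i'}=2$ and $2w_iw_j<3$.
\end{proof}

\subsection{Related work}

Shitov \cite{Shi} proved that deciding whether $M$ has an exact NMF of rank $r$ is $\ER$-complete when $r$ is part of the input. Irrational factors can be necessary \cite{Shi,CK}. This settles (NMU) for unbounded $r$, by taking $\beta=0$. It gives nothing for fixed $r$, where exact NMF is solvable in polynomial time \cite{AGKM}.

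For approximation problems of fixed rank, the hardness results we know of are NP-hardness results. Besides \cite{GG}, examples are rank-one approximation in the entrywise $\ell_\infty$ norm, which is NP-complete \cite{GS}, and rank-two NMF \cite{Van}. Feasibility problems of fixed rank can be $\ER$-complete when the input includes affine constraints on the entries \cite{Maj1,Maj2}. In (NMU) no such constraints are available and $X=0$ is always feasible, so the equations must be imposed through the objective.

Several ingredients of Section~\ref{sec:comp} are borrowed. Our starting problem, and the use of inversions in place of squares, come from Abrahamsen, Adamaszek and Miltzow \cite{AAM}. Simulating infinitesimals by repeated squaring is standard \cite{SS}, and so is the use of rapidly varying sequences as generic points \cite{Koi}. The chains of Section~\ref{sec:chain} are inspired by the deformations of the critical point method, which give each variable an equation of its own \cite[Chapter 12]{BPR}.

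\section{Complexity}\label{sec:comp}

Lemma~\ref{lem:real} does not let us write down an arbitrary system of equations. The matrix $G$ must be close to $G_0$, so we will get one equation for each hyperbola, and that equation will contain the hyperbola's own nonlinear term. We therefore first convert an $\ER$-complete problem into a square system whose solvability survives tiny perturbations. We then arrange for the unwanted terms to be tiny.

\subsection{Stable square systems}

We use three published results.
\begin{itemize}
\item The problem ETR-INV is $\ER$-complete \cite[Theorem 7]{AAM}. It asks whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a common solution with all variables in $[\frac12,2]$.
\item There is a polynomial $\pi$ with the following property \cite[Theorem 14.16]{BPR}. Let $S\subseteq\R^d$ be defined by an existential formula of length at most $\lambda$, with integer coefficients in binary and exponents in unary. Then $S$ is a Boolean combination of sign conditions on integer polynomials of degree at most $2^{\pi(\lambda)}$, with coefficients at most $2^{2^{\pi(\lambda)}}$ in absolute value.
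\item The Poincar\'e--Miranda theorem \cite{Mir}: a continuous map from a box in $\R^d$ to $\R^d$ has a zero if, for each $i$, its $i$th component is nonpositive on the lower $i$th face and nonnegative on the upper one.
\end{itemize}
We also use Cauchy's bound: the nonzero roots of a nonzero integer polynomial with coefficients bounded by $H$ have modulus greater than $1/(1+H)$.

\begin{lemma}\label{lem:gen}
Let $S$ and $\lambda$ be as above, let $K\ge\pi(\lambda)+1$ be an integer, $D=2^K$, and $0<t\le2^{-D}$. Then $(t,t^D,\dots,t^{D^{d-1}})$ is not on the boundary of $S$.
\end{lemma}
\begin{proof}
A boundary point is a zero of one of the nonzero polynomials $Q$ describing $S$. Since $\deg Q<D$, the univariate polynomial $Q(T,T^D,\dots,T^{D^{d-1}})$ has the same nonzero coefficients as $Q$. Its positive roots thus exceed $1/(1+2^{D/2})\ge2^{-D}$.
\end{proof}

Fix an instance of ETR-INV of size $\ell$. By adding dummy equations, we may assume that $\ell$ exceeds any given constant. A system is \emph{square} if it has as many equations as unknowns. A solution is \emph{nonsingular} if the Jacobian matrix is invertible there. Put $C=1000$.

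\begin{lemma}\label{lem:square}
One can compute in polynomial time a square system in which each equation either has the form $y'=y^2$ or is affine with integer coefficients bounded by a polynomial in $\ell$, such that the following holds. If the instance is unsolvable, the system has no real solution. If it is solvable, the system has a nonsingular solution with all entries in $[-C,C]$.
\end{lemma}
\begin{proof}
For each variable $x$, add a variable $\hat x$ and the equation $(2x-1)(2-x)=\hat x^2$. Let $g(u)$, $u\in\R^d$, be the sum of the squared residuals of all the equations. This quartic has a real zero exactly when the instance is solvable. Also, $g(u)\le1$ forces $(2x-1)(2-x)\ge\hat x^2-1$ for each $x$, and hence $u\in[-3,3]^d$.

The set of values $t$ such that $g(u)\le t$ for some $u$, and the set of critical values of the map $\nabla g$, are defined by existential formulas of polynomial length. Choose $K$, polynomial in $\ell$, such that Lemma~\ref{lem:gen} applies to both sets and $2^D>6d$. Put $t_0=2^{-D}$ and $t_i=t_{i-1}^D$, and consider
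\begin{equation}\label{eq:crit}
\nabla g(u)=(t_1,\dots,t_d),\qquad g(u)+u_0^2=t_0 .
\end{equation}
The numbers $t_i$ are supplied by further unknowns $c_0,\dots,c_{(d+1)K}$, with equations $2c_0=1$ and $c_{j+1}=c_j^2$; indeed $t_i=c_{(i+1)K}$. The whole system is square.

If $g$ has no zero, then $\min g>0$, and Lemma~\ref{lem:gen} gives $\min g>t_0$. So \eqref{eq:crit} has no solution.

If $g$ has a zero, minimize $g(u)-\sum_{i\ge1}t_iu_i$ over the compact set $\{g\le t_0\}$. The value at a zero of $g$ is at most $3\sum_{i\ge1}t_i<t_0/2$. The value at a point with $g=t_0$ exceeds $t_0/2$. A minimizer therefore has $g(u)<t_0$, and it solves \eqref{eq:crit} with some $u_0>0$. By Sard's theorem, every critical value of $\nabla g$ is a boundary point of the set of critical values. By Lemma~\ref{lem:gen}, $(t_1,\dots,t_d)$ is not one, so $\nabla^2g(u)$ is invertible. The Jacobian of the system is block triangular with invertible diagonal blocks.

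Finally, compute each monomial of \eqref{eq:crit} using $4ab=(a+b)^2-(a-b)^2$, with a new unknown for each intermediate result. Each new unknown comes with one equation that defines it from earlier ones. This preserves squareness, solvability and, by taking a Schur complement, nonsingularity. In the solution above, no intermediate value exceeds $(27+3)^2<C$ in absolute value.
\end{proof}

For a positive vector $x$, let $x^{-1}$ denote its entrywise inverse.

\begin{lemma}\label{lem:inv}
One can compute in polynomial time integers $m$ and $K_0\ge\ell$, both polynomially bounded in $\ell$, with the following property. Put $t=2^{-2^{K_0}}$. For any integer $\gamma\in[4C,2^\ell]$, one can compute in polynomial time a map
\[
\Phi(x)=Ax+Bx^{-1}+b\in\R^m,\qquad x\in\R^m,\ x>0,
\]
with integer coefficients bounded by $H=\gamma\,\ell^{O(1)}$, such that:
\begin{itemize}
\item[(i)] if the instance is unsolvable, then $\|\Phi(x)\|_\infty>t$ on $[\frac12,2]^m$;
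\item[(ii)] if it is solvable, there are $x^*$ with $\|x^*-e\|_\infty\le C/\gamma$ and an invertible $Y$ with $|Y_{ij}|\le1/t$ such that
\[
\|Y\Phi(x)-(x-x^*)\|_\infty\le t^3/2\quad\text{whenever}\quad\|x-x^*\|_\infty\le t^3 .
\]
\end{itemize}
\end{lemma}
\begin{proof}
In the system of Lemma~\ref{lem:square}, substitute $\gamma(x_y-1)$ for each unknown $y$. For each equation $y'=y^2$, add two unknowns defined by $x_1=2-x_y$ and $\gamma x_2=\gamma+1-x_{y'}$. Then
\begin{equation}\label{eq:inv}
\frac1{x_y}+\frac1{x_1}-\frac2{x_2}=\frac{2(y^2-y')}{\gamma^2x_yx_1x_2},
\end{equation}
and we replace the equation by the vanishing of the left-hand side. This gives a square system $\Phi(x)=0$, whose size $m$ does not depend on $\gamma$. If the instance is unsolvable, it has no positive solution. Otherwise, by \eqref{eq:inv}, it has a nonsingular solution with $\|x^*-e\|_\infty\le C/\gamma$.

Consider two subsets of $\R$. The first consists of all $\tau$ such that $\|\Phi(x)\|_\infty\le\tau$ for some $x\in[\frac12,2]^m$. The second consists of all $\tau>0$ such that $\Phi$ has a nonsingular zero $x^*$ with $\|x^*-e\|_\infty\le C/\gamma$ whose inverse Jacobian $Y$ satisfies $\tau|Y_{ij}|\le1$. Both have existential descriptions of length polynomial in $\ell$, uniformly in $\gamma\le2^\ell$. Choose $K_0\ge\ell$ so that, by Lemma~\ref{lem:gen}, neither has a boundary point in $(0,t]$.

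In case (i), the first set omits all small $\tau>0$, so it omits $t$. In case (ii), the second set contains all small $\tau>0$, so it contains $t$. For $\xi,\xi_*\ge\frac12$,
\[
0\le\frac1\xi-\frac1{\xi_*}+\frac{\xi-\xi_*}{\xi_*^2}=\frac{(\xi-\xi_*)^2}{\xi\xi_*^2}\le8(\xi-\xi_*)^2 .
\]
The norm in (ii) is thus at most $8m^2Ht^5$. This is at most $t^3/2$ for large $\ell$, since $1/t\ge2^{2^\ell}$.
\end{proof}

\subsection{Chains of hyperbolas}\label{sec:chain}

Let $m\ge0$ and $K\ge1$, and let $\Phi(x)=Ax+Bx^{-1}+b$ have integer coefficients bounded by an integer $H\ge1$. For $m=0$ there is no map, and we take $H=1$. Put
\[
k=(m+1)(K+1),\quad n=2k,\quad\eps=\frac\eta{6n},\quad\mu=\frac{\eps^3}{(2m+1)H},\quad\omega=2^{-2^K}.
\]
Write $w\in\R^n$ as $w=(a+z,a-z)$, and index $a,z\in\R^k$ by pairs $(i,j)$ with $0\le i\le m$ and $0\le j\le K$. For $1\le i\le m$, let $x_i=a_{i0}+z_{i0}$ and $\bar x_i=a_{i0}-z_{i0}$. Define a linear map $F:\R^n\to\R^k$ by
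\begin{align*}
F_{ij}(w)&=a_{ij}-\eps z_{i,j+1}&&(0\le i\le m,\ 0\le j<K),\\
F_{0K}(w)&=a_{0K},\\
F_{iK}(w)&=a_{iK}+\mu\,(Ax+B\bar x+a_{0K}b)_i&&(1\le i\le m).
\end{align*}
Set $E=2\Pi F$, $G=E^TE$ and $\sigma=n+\eps^2$. Finally, let
\[
h(y)=\big(\sqrt{1+\eps^2y^2}-1\big)/\eps^2,\qquad\text{so that}\quad0\le h(y)\le y^2/2 .
\]

\begin{lemma}\label{lem:chain}
The triple $(G,e,\sigma)$ is admissible, and the entries of the associated matrix $M$ have a common denominator polynomial in $k$ and $H$. The solutions of \textup{(S)} are given by $z_{ij}=\eps y_{ij}$ and $a_{ij}=1+\eps^2h(y_{ij})$, where $y$ and some $\theta\in\R$ satisfy
\begin{align}
y_{i,j+1}&=h(y_{ij})-\theta\qquad(0\le i\le m,\ 0\le j<K),\label{eq:a}\\
\theta&=h(y_{0K}),\label{eq:b}\\
\Phi(x)&=R,\qquad R_i:=\frac{\eps^2}\mu\big(\theta-h(y_{iK})\big)-\eps^2b_ih(y_{0K}),\label{eq:c}\\
\|y\|^2&=1/4 .\label{eq:d}
\end{align}
Every solution has $0\le\theta\le\omega$ and $|y_{iK}|\le\omega$ for all $i$.
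\end{lemma}
\begin{proof}
We have $E_0w=2\Pi a$. Since $\mu\|[A\ B\ b]\|_F\le\eps^3$,
\[
\|F(w)-a\|\le\eps\|z\|+\eps^3\|w\|\le\eps\|w\| .
\]
Hence $\|E-E_0\|\le2\eps$ and $\|G-G_0\|\le4\sqrt2\,\eps+4\eps^2\le\eta/n$, which gives admissibility. The numbers $1/\eps$ and $1/\mu$ are integers, and $2k/(\eps\mu)$ is a common denominator for $E$. This gives the claim on $M$.

The conditions $w\ge0$ and $w_iw_{i'}=1$ say that $a_{ij}=(1+z_{ij}^2)^{1/2}$. Then $\bar x=x^{-1}$ and $\|w\|^2=n+4\|z\|^2$, so $\|w\|^2=\sigma$ becomes \eqref{eq:d}. The condition $Gw=0$ says that all entries of $F(w)$ are equal. Writing their common value as $1+\eps^2\theta$ gives \eqref{eq:a}--\eqref{eq:c}.

If $0\le\theta\le1$ and $|y_{i0}|\le\frac12$, then \eqref{eq:a} gives $|y_{i,j+1}|\le\max(\theta,y_{ij}^2/2)$. By induction,
\begin{equation}\label{eq:decay}
|y_{ij}|\le\max\big(\theta,|y_{i0}|^{2^j}\big).
\end{equation}
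In a solution, all $|y_{ij}|\le\frac12$ by \eqref{eq:d}, and $0\le\theta\le\frac18$ by \eqref{eq:b}. Now \eqref{eq:b} and \eqref{eq:decay} give $\theta\le\max(\theta,\omega)^2/2$. Hence $\theta\le\omega$, and then $|y_{iK}|\le\omega$.
\end{proof}

\subsection{The reduction}

\begin{theorem}\label{thm:main}
For $r=1$, the decision version of \textup{(NMU)} is $\ER$-complete. It remains so for symmetric matrices with entries in $\{2,3,5\}$. For any fixed $\delta>0$, it also remains so for symmetric rational matrices with entries in $[1,2+\delta]$.
\end{theorem}
\begin{proof}
Take $m$, $K_0$ and $t$ from Lemma~\ref{lem:inv}, and put $K=K_0+3$, so that $\omega=t^8$. This fixes $k$, $n$ and $\eps$. Now choose $\gamma=6Ck/\eps$, which is polynomial in $\ell$ and thus at most $2^\ell$. This fixes $\Phi$ and $H$, and we apply Lemma~\ref{lem:chain}. The numbers $k$, $\gamma$, $H$ and $1/\mu$ are polynomial in $\ell$, hence far smaller than $1/t$. In particular,
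\begin{equation}\label{eq:R}
\|R\|_\infty\le(1/\mu+H)\,\omega\le t^7\qquad\text{if }0\le\theta\le\omega\text{ and }|y_{iK}|\le\omega\ \forall i .
\end{equation}
We claim that (S) is solvable if and only if the ETR-INV instance is.

Suppose that (S) has a solution. Then $x\in[\frac12,2]^m$ by \eqref{eq:d}, and $\|\Phi(x)\|_\infty\le t^7$ by \eqref{eq:c} and \eqref{eq:R}. By Lemma~\ref{lem:inv}(i), the instance is solvable.

Conversely, suppose that the instance is solvable, and take $x^*$ and $Y$ from Lemma~\ref{lem:inv}(ii). Let $(x,y_{00},\theta)$ range over the box
\[
\|x-x^*\|_\infty\le t^3,\qquad0\le y_{00}\le\tfrac12,\qquad0\le\theta\le\omega .
\]
Put $y_{i0}=(x_i-1/x_i)/(2\eps)$ for $i\ge1$, and define the other $y_{ij}$ by \eqref{eq:a}. Since $|x_i-1|\le2C/\gamma=\eps/(3k)$, we have $|y_{i0}|\le1/(2k)$ for $i\ge1$. By \eqref{eq:decay}, $|y_{iK}|\le\omega$ for all $i\ge0$, so \eqref{eq:R} applies. We check the Poincar\'e--Miranda conditions for the continuous map
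\[
(x,y_{00},\theta)\ \mapsto\ \Big(Y(\Phi(x)-R),\ \ \|y\|^2-\tfrac14,\ \ \theta-h(y_{0K})\Big).
\]
\begin{itemize}
\item The first block differs from $x-x^*$ by at most $t^3/2+mt^6\le t^3$ in each entry. So it has the required signs on the faces $x_i=x_i^*\pm t^3$.
\item The second component is nonnegative when $y_{00}=\frac12$. When $y_{00}=0$, inequality \eqref{eq:decay} and $\omega\le1/(2k)$ give $|y_{ij}|\le1/(2k)$ for all $i,j$, so it is nonpositive.
\item The last component is nonpositive when $\theta=0$. It is nonnegative when $\theta=\omega$, because $h(y_{0K})\le\omega^2/2$.
\end{itemize}
The map therefore has a zero. As $Y$ is invertible, this zero solves \eqref{eq:a}--\eqref{eq:d}, which proves the claim.

Lemma~\ref{lem:real} with $9\eta\le\delta$ now gives hardness for entries in $[1,2+\delta]$. Since $M$ has a polynomially bounded common denominator, Lemma~\ref{lem:three} gives hardness for entries in $\{2,3,5\}$.
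\end{proof}

The passage to higher ranks uses the block diagonal construction of \cite{GG}.

\begin{theorem}\label{thm:r}
For every fixed $r\ge1$, the decision version of \textup{(NMU)} is $\ER$-complete, even for symmetric matrices with entries in $\{0,2,3,5\}$.
\end{theorem}
\begin{proof}
Let $M$ have entries in $\{2,3,5\}$, and let $\widehat M$ be block diagonal with $r$ copies of $M$. It suffices to show $\opt_r(\widehat M)=r\opt_1(M)$, and the inequality $\le$ is clear.

Since $2J$ is feasible for $M$ and $(\xi-2)^2\le\xi^2/2$ for $\xi\in\{2,3,5\}$, we have $\|M\|_F^2\ge2\opt_1(M)$. Each nonzero rank-one term of an underapproximation of $\widehat M$ is supported in a single diagonal block. A block with no term contributes at least $2\opt_1(M)$ to the squared error, and a block with one term contributes at least $\opt_1(M)$. There are at least as many blocks with no term as blocks with several. The total is thus at least $r\opt_1(M)$.
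\end{proof}

\section{Algebraic nature of the optimal solutions}\label{sec:alg}

Binary matrices have binary optimal solutions in rank one. The two theorems of this section show how badly this fails for positive matrices.

\begin{theorem}\label{thm:size}
For every even $n\ge4$ there is a symmetric $n\times n$ matrix, with entries in $[1,2.1]$ and a common denominator polynomial in $n$, such that every optimal rank-one underapproximation has an entry $\xi$ with
\[
0<|\xi-1|\le2^{-2^{n/2-1}} .
\]
If a nonzero integer polynomial of degree $\Delta$, with coefficients bounded by $H$, vanishes at $\xi$, then $\Delta+1+\log_2H>2^{n/2-1}$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:chain} with $m=0$ and $K=n/2-1$. Here $\omega\le1/(2k)$, so the Poincar\'e--Miranda argument of Theorem~\ref{thm:main}, in the two variables $(y_{00},\theta)$, shows that (S) is solvable. By Lemma~\ref{lem:real}, every optimal solution is $ww^T$ with $w$ a solution of (S).

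If $y_{0K}=0$, then $\theta=0$, and reading \eqref{eq:a} backwards gives $y=0$, contrary to \eqref{eq:d}. So $0<|y_{0K}|\le\omega$. The diagonal entry $\xi=(a_{0K}+z_{0K})^2$ satisfies $\xi-1=2\eps y_{0K}\sqrt\xi$, which gives the first claim. If $Q(\xi)=0$, then $\xi-1$ is a nonzero root of $Q(1+T)$, whose coefficients are bounded by $2^\Delta H$. Cauchy's bound gives the second claim.
\end{proof}

\begin{theorem}\label{thm:univ}
For every real algebraic number $\alpha$ there is a symmetric positive integer matrix such that $\alpha$ is a rational linear combination of the entries of each of its optimal rank-one underapproximations.
\end{theorem}
\begin{proof}
Choose rationals $\alpha_-<\alpha<\alpha_+$ such that $[\alpha_-,\alpha_+]$ contains no other conjugate of $\alpha$. Let $\K\subset\R$ be generated by $\alpha$ and $\sqrt{(\alpha-\alpha_-)(\alpha_+-\alpha)}$. Every embedding of $\K$ in $\R$ fixes $\alpha$. Fix a basis $b_1,\dots,b_d$ of $\K$ over $\Q$; limits in $\K$ refer to coordinates in this basis. Let $\mathcal Y=\{b_i+b_j:i\le j\}$. The set $\mathcal Y$ spans $\K$, and so do the squares of its elements.

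\emph{A solution with rational norm.} For a large integer $\kappa$, the element $\kappa-2\sum_{y\in\mathcal Y}y^2$ is positive in every real embedding. It is therefore a sum of squares $\sum\rho^2$ in $\K$ \cite{Sie}. For a small rational $\delta>0$, let $(x_i)$ be the list
\[
1;\qquad1+\delta y,\quad1-\delta y,\quad1-\delta^2y^2\quad(y\in\mathcal Y);\qquad1+\delta\rho\quad(\text{each }\rho).
\]
As $\delta\to0$, the elements $\zeta_i=(x_i-1/x_i)/(2\delta)$ tend to $0$, $y$, $-y$, $0$ and $\rho$ respectively. So $\sum\zeta_i^2\to\kappa$, and the limits of the $\zeta_i^2$ span $\K$. Hence there are rational weights $m_i\to1$ with $\sum m_i\zeta_i^2=\kappa$.

By the four-square theorem, the sphere of squared radius $4m_i$ in $\R^4$ has a rational point, so its rational points are dense. We can thus write $4m_i=\sum_{l=1}^4u_{il}^2$ with rationals $u_{il}\to1$. Let $w^*\in\K^n$ consist of the pairs $(u_{il}x_i,u_{il}/x_i)$, and let $p$ take the value $u_{il}^2$ on each such pair. The dimension $n$ does not depend on $\delta$, and
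\[
\sigma:=\|w^*\|^2=\sum_i4m_i(2+4\delta^2\zeta_i^2)=e^Tp+16\kappa\delta^2\in\Q .
\]

\emph{The matrix.} Let $U=\{\varphi(w^*):\varphi:\K\to\R\text{ is }\Q\text{-linear}\}$, with $\varphi$ applied entrywise. Choose a basis $\varphi_1,\dots,\varphi_d$ of the rational-valued functionals with $\varphi_1(1)=1$ and $\varphi_j(1)=0$ for $j>1$. Then $U$ is spanned by the rational vectors $\varphi_1(w^*)$ and $\varphi_j(w^*)/\delta$, $j>1$. The first tends to $e$. The others tend to vectors of the form $(z,-z)$, which are independent because $\mathcal Y$ spans $\K$. All these limits lie in $\ker G_0$.

Consequently the orthogonal projector $\Gamma$ onto $U^\perp$ is rational, and $G=\Gamma(G_0+\delta I)\Gamma$ tends to $G_0$. The kernel of $G$ is $U$. For small $\delta$, the triple $(G,p,\sigma)$ is admissible and $w^*$ solves (S). Let $M$ be the associated matrix.

\emph{Its optimal solutions.} By Lemma~\ref{lem:real}, each has the form $ww^T$, where $w=\varphi(w^*)\ge0$ and $\varphi(x_i)\varphi(1/x_i)=1$ for all $i$. Taking $x_i=1$ gives $\varphi(1)=1$. Applying $\varphi$ to
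\[
\frac1{1+\delta y}+\frac1{1-\delta y}=\frac2{1-\delta^2y^2}
\]
then gives $\varphi(y^2)=\varphi(y)^2$ for all $y\in\mathcal Y$. By polarization, $\varphi(b_ib_j)=\varphi(b_i)\varphi(b_j)$, so $\varphi$ is an embedding and $\varphi(\alpha)=\alpha$. The entries of $w$ span $\varphi(\K)$ over $\Q$, and one of them is a nonzero rational. The corresponding row of $ww^T$ therefore spans a space containing $\alpha$. Multiplying $M$ by a common denominator completes the proof.
\end{proof}

For instance, there are integer matrices none of whose optimal rank-one underapproximations can be expressed by radicals.

\section{Tightness of the Lagrangian relaxation}\label{sec:lag}

The algorithm of \cite{GG} is based on the bound $\sup_{\Lambda\ge0}f(\Lambda)$, whose tightness is not analyzed there. We first give a sufficient condition, which explains why our instances lie near $2J$.

\begin{theorem}\label{thm:half}
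Let $M$ be positive, and let $X=vw^T$ be a locally optimal rank-one underapproximation with $X\ge M/2$. Then $X$ is globally optimal and the duality gap is zero.
\end{theorem}
\begin{proof}
The vectors $v$ and $w$ are positive, and the constraints are linear in their logarithms. So there are Lagrange multipliers $\Lambda\ge0$ with $\langle\Lambda,M-X\rangle=0$ such that $Z=M-\Lambda-X$ satisfies $Zw=0$ and $Z^Tv=0$. The matrix $X-Z=2X-M+\Lambda$ is nonnegative and has the positive singular vectors $v,w$, with singular value $s$. By the Perron--Frobenius theorem, its norm is $s$.

Since $X$ and $Z$ have orthogonal row spaces and orthogonal column spaces, $\|Z\|\le s$. Thus $X$ is a best rank-one approximation of $X+Z=M-\Lambda$. It follows that $f(\Lambda)=L(X,\Lambda)=\|M-X\|_F^2$.
\end{proof}

\begin{remark}
Every local optimum meets this condition when $\max M_{ij}\le\sqrt2\min M_{ij}$. Indeed, a local optimum of a positive matrix is positive, and it agrees with $M$ somewhere in each row and each column \cite[Theorem 2]{GG}. If it does so at $(i,l)$ and $(k,j)$, then $X_{ij}=M_{il}M_{kj}/X_{kl}\ge M_{ij}/2$.
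\end{remark}

The constant $1/2$ is best possible, in a strong sense.

\begin{theorem}\label{thm:gap}
Fix $\delta>0$. Deciding whether rank-one \textup{(NMU)} has zero duality gap is $\ER$-hard. This holds even for symmetric positive matrices all of whose optimal solutions satisfy $X\ge(\frac12-\delta)M$, and even when a maximizer of $f$ is given with the input.
\end{theorem}
\begin{proof}
We use the matrices $M$ and $\Lambda$ associated with the triple $(G,e,\sigma)$ in the proof of Theorem~\ref{thm:main}. We show that $\Lambda$ maximizes $f$, with value $\beta$, whether or not the instance is solvable. The gap is then zero exactly when (S) is solvable.

\emph{The dual optimum.} Solving $F(w)=\tau e$ for $a$ shows that $\ker G$ consists of the vectors with $a=\tau c+Tz$, where $\tau\in\R$ and $z\in\R^k$ are arbitrary. Here $\|c-e\|_\infty\le\eps^3$, and each row of $T$ has $\ell_1$ norm at most $\eps$. Denote the entrywise product by $\circ$, and put
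\[
\nu(\tau)=(I-T\circ T)^{-1}(\tau^2c\circ c-e),\qquad\tau\ge\tau_0:=1/\min_ic_i .
\]
By its Neumann series, the inverse is entrywise at least $I$ and has row sums at most $2$. Hence $\nu(\tau)\ge0$, $e^T\nu(\tau_0)\le10k\eps^3<\eps^2/4$, and $e^T\nu(\tau)\to\infty$ as $\tau\to\infty$. Fix $\tau$ with $e^T\nu=\eps^2/4$.

Let $z_i=\pm\sqrt{\nu_i}$ with independent uniform signs, and let $w\in\ker G$ be the corresponding random vector. Then $\E\,a_i^2=1+\nu_i$, so $\E\,w_iw_{i'}=1$ and $\E\|w\|^2=\sigma$. Also $1\le\tau c_i\le\sqrt{1+\nu_i}$ and $|z_i|\le\eps/2$, which gives $|w_i-1|\le\eps$. Therefore $\overline X=\E\,ww^T$ satisfies $\overline X\le M$ and $\langle\Lambda,M-\overline X\rangle=0$.

Replace each outcome $w$ by $\sqrt\sigma\,w/\|w\|$, and multiply its probability by $\|w\|^2/\sigma$. This gives a probability distribution with the same $\overline X$, and by Lemma~\ref{lem:spec} every outcome now has $L(ww^T,\Lambda)=\beta$. For any $\Lambda'\ge0$,
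\[
f(\Lambda')\le\E\,L(ww^T,\Lambda')=\beta+2\langle\Lambda'-\Lambda,\overline X-M\rangle\le\beta\le f(\Lambda).
\]

\emph{The optimal solutions.} The matrix $J$ is feasible. Since $\|F(e)-e\|_\infty\le\eps^3$, we have $\|Ee\|^2\le4k\eps^6$. So \eqref{eq:id} gives
\[
\|M-J\|_F^2-\beta\le8\sigma k\eps^6+\eps^4\le2\eps^4 .
\]
Apply \eqref{eq:id} to an optimal $X=vw^T$, recalling that $\Lambda_{ii'}\ge1$. We obtain $\sum_i(1-v_iw_{i'})\le\eps^4$, a sum of nonnegative terms, and $s\le n+3\eps^2$. Hence
\[
\sum_i(v_i-w_{i'})^2=2s-2\sum_iv_iw_{i'}\le7\eps^2 .
\]
The larger of $v_i$ and $w_{i'}$ is at least $1-\eps^4$, so both are at least $1-3\eps$. Thus $X\ge(1-\eta)J\ge\frac{1-\eta}{2+9\eta}M$, and it suffices to take $\eta$ small.
\end{proof}

\section{Conclusion}

We have shown that the exact decision version of NMU is $\ER$-complete for every fixed factorization rank. In rank one, the problem is NP-complete on binary matrices, but three positive values are enough to encode arbitrary real polynomial systems. On rational inputs, its optimal solutions can have exponential size and arbitrary algebraic degree. For positive matrices, the Lagrangian bound is tight whenever a local optimum covers half of every entry, and no smaller fraction suffices.

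Two questions remain open. The first is the complexity of the rank-one problem for matrices with only two distinct positive entries. The second concerns the ratio between the largest and the smallest entry: every local optimum is global when this ratio is at most $\sqrt2$, and the problem is $\ER$-complete under any fixed bound greater than $2$. We do not know what happens in between.

\end{document}
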